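# Edge Types of Conditionally Stationary Time Series Are Identifiable below a Sharp Message Width

Claude

*Autonomous unpublished manuscript*

## Abstract

In a conditionally stationary time series, hidden states select the type of each causal edge, and a message-passing decoder turns the types into dynamics. Balsells-Rodas et al. (2025) state that the types are identifiable when different states of a variable have different children. We show that their conditions on the decoder do not suffice, and we prove stronger conclusions under corrected ones. Suppose that variables have dimension $d$, some variable has $n\ge2$ parents, and messages in $\mathbb R^m$ are summed. For almost every analytic decoder with $m<nd$, the observed law determines the edge types up to one permutation. It also determines the readout and all jointly received messages up to affine maps. States may share their children, switching may be deterministic, and graphs may vary across samples. The theorem fails for every $m\ge nd$. We further identify the full law of autonomous states with arbitrary memory. For general permutation-invariant aggregators, we characterise exactly which labels are equivalent.

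## 1. Introduction

Relational models of time series report which variables interact and in what way (Kipf et al., 2018; Löwe et al., 2022). State-Dependent Causal Inference (SDCI; Balsells-Rodas et al., 2025) lets these interactions change with a hidden state attached to each variable. Such a report is meaningful only if the data distribution determines it. The question arises at three levels.

**Regimes.** Is the set of transition mechanisms determined? For analytic Gaussian models the answer is yes, even with feedback from the observations (Balsells-Rodas et al., 2026b).

**Edge types.** Can the mechanisms be split into messages and a readout in only one way? The main theorem of SDCI concerns this level. The difficulty is that the readout is unknown and usually not injective.

**States.** Is the law of the hidden process determined? The SDCI paper leaves this open.

We address the last two levels.

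- For sum aggregation, we identify edge types, messages and readout when the message width satisfies $m<nd$ (Theorem 4.3). This threshold is sharp. The requirement that states have different children is removed (Corollary 4.4).
- We identify the joint law of observations and active edges for autonomous states with any memory (Theorem 4.5).
- We give a polynomial counterexample to the SDCI theorem as stated (Section 6.1). For general aggregators we find the exact equivalence class of the labels (Theorem 4.6).

## 2. Background

### 2.1 Conditionally Stationary Time Series

We observe $x_t=(x_t^{(1)},\dots,x_t^{(N)})$ for $t=1,\dots,T$, where $x_t^{(i)}\in\mathbb R^d$ and $T\ge2$. Write $[K]=\{1,\dots,K\}$. The SDCI model makes the following assumptions.

**(m1–m3) Gaussian switching.** Given all observations and states up to time $t$, the vector $x_{t+1}$ is Gaussian with covariance $\sigma^2I$. Its mean is a time-invariant function of $x_t$ and the current states.

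**(m4) One state per variable.** Variable $i$ has a state $s_t^{(i)}\in[K]$. In state $k$, its set of children is $\mathcal C_k^{(i)}$.

**(m5) Shared edge types.** There are labels $\mathcal W=(w_{ijk})$ in $\{0,\dots,r\}$, with $w_{ijk}=0$ exactly when $j\notin\mathcal C^{(i)}_k$. The mean of $x_{t+1}^{(j)}$ is
$$g\Big(x_t^{(j)},\big\{f_{e_i}(x_t^{(i)},x_t^{(j)})\big\}_{i\ne j}\Big),\qquad e_i=w_{i,j,s_t^{(i)}}.$$
Here $f_0=0$, and $g$ is symmetric in the messages. We call $(g,f_1,\dots,f_r)$ the *decoder*.

### 2.2 The Existing Guarantee

Balsells-Rodas et al. (2025, Theorem 4.3) add two conditions.

**(a1)** For each $i$, the sets $\mathcal C_1^{(i)},\dots,\mathcal C_K^{(i)}$ are distinct.

**(a2)** The derivative of $g$ in each message is nonzero almost everywhere. For $e\ne e'$ and almost every $z$, we have $D_zf_e(z,y)\ne D_zf_{e'}(z,y)$ for all $y$.

Their theorem asserts that two such models with the same law of $x_{1:T}$ satisfy
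$$K=\hat K,\qquad w_{i,j,k}=\pi\big(\hat w_{i,j,\sigma^{(i)}(k)}\big)\tag{1}$$
for permutations $\sigma^{(i)}$ of the states and a permutation $\pi$ of the types that fixes $0$. Section 6.1 shows that (a1–a2) do not imply (1), so any improvement must also change the hypotheses.

## 3. State-Dependent Message Passing

### 3.1 Active Labels

Let $E_t\in\{0,\dots,r\}^{N\times N}$ be the matrix of labels active at time $t<T$. Its diagonal is zero. In SDCI, $E_t(i,j)=w_{i,j,s_t^{(i)}}$. For a label vector $a\in\{0,\dots,r\}^{N-1}$, put
$$G_a(z,y)=g\big(y,\{f_{a_i}(z_i,y)\}_i\big).$$
Let $F_E^{(j)}(x)=G_a(x^{(-j)},x^{(j)})$, where $a$ is column $j$ of $E$ without its diagonal entry.

A *model* consists of a real-analytic decoder and a process in which $x_1$ has a density and
$$x_{t+1}=F_{E_t}(x_t)+\varepsilon_{t+1},\qquad \varepsilon_{t+1}\sim\mathcal N(0,\sigma^2I)\ \text{ independent of }(x_{1:t},E_{1:t}).$$
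The law of the labels is otherwise unrestricted. In particular, $\mathcal W$ may be drawn afresh for each sample.

A matrix $E$ is *realised* if $P(E_t=E)>0$ for some $t<T$, and its columns are then also called realised. We use two conventions. Every type in $[r]$ occurs in a realised matrix. Every listed parent is a real one: if $a$ is realised and $a_i\ne0$, then $G_a$ depends on $z_i$. We write $n$ for the largest number of parents in a realised column.

### 3.2 Sum Decoders

The implementation of SDCI sums its messages:
$$G_a(z,y)=g\Big(\sum_i f_{a_i}(z_i,y),\,y\Big),\qquad f_e:\mathbb R^{2d}\to\mathbb R^m,\quad g:\mathbb R^{m+d}\to\mathbb R^d.$$
We call this a *sum decoder* with *width* $m$ and *readout* $g$.

To give meaning to "almost every decoder", set $\kappa=mN(d+1)$. The *$\kappa$-jet* of a map at a point is its Taylor polynomial of order $\kappa$. A finite-dimensional family of analytic maps $u_\theta=u_0+\sum_l\theta_l\psi_l$ is *flexible* if, at any $N$ distinct points, its $\kappa$-jets can be prescribed arbitrarily by choosing $\theta$. Appendix B verifies two examples:

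- any analytic map plus a polynomial of degree less than $N(\kappa+1)$;
- a sufficiently wide one-hidden-layer $\tanh$ network, for almost every hidden layer, with the output weights as $\theta$.

## 4. Theoretical Considerations

We first define the relation that we will establish between two models.

**Definition 4.1 (Refinement).** A model $\hat p$ *refines* $p$ if there is a surjection $\rho:\{0,\dots,\hat r\}\to\{0,\dots,r\}$ with $\rho^{-1}(0)=\{0\}$ such that:

- $\hat F_{\hat E}=F_{\rho(\hat E)}$ for every realised $\hat E$, where $\rho$ acts entrywise;
- for every $t<T$, the law of $(x_{1:t+1},\rho(\hat E_t))$ under $\hat p$ equals the law of $(x_{1:t+1},E_t)$ under $p$.

**Remark 4.2.** A model with too many types can always split a true type into copies, so $\rho$ need not be injective. If $\hat r\le r$, then $\rho$ is a permutation.

We call a sum decoder *regular* if it satisfies (c1) or (c2) below. Condition (c3) bounds its width.

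**(c1) Injective readout.** For almost every $y$, the map $g(\cdot,y)$ is injective, each $D_zf_e(\cdot,y)$ with $e\ge1$ has rank $m$ somewhere, and $f_e(\cdot,y)-f_{e'}(\cdot,y)$ is nonconstant for $e\ne e'$.

**(c2) Generic decoder.** The maps $g,f_1,\dots,f_r$ come from flexible families with separate parameters, and the joint parameter avoids the Lebesgue-null set of Proposition A.6. This set does not depend on the graphs or on the state process.

**(c3) Narrow messages.** We have $n\ge2$ and $m<nd$.

Condition (c1) is explicit but forces $m\le d$. Condition (c2) allows $m>d$, where no readout is injective.

**Theorem 4.3.** *Let $p$ have a regular sum decoder and satisfy (c3). Let $\hat p$ be any model with a sum decoder of width $\hat m\le m$ and the same law of $x_{1:T}$. Then:*

1. *$\hat m=m$, $\hat\sigma=\sigma$, and $\hat p$ refines $p$ through some $\rho$.*
2. *For almost every $y$, there are an invertible matrix $L(y)$ and vectors $c(y),c_e(y)$ such that, for all $h$ and $z$,*
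$$\hat g\big(L(y)h+c(y),y\big)=g(h,y),\qquad \hat f_e(z,y)=L(y)f_{\rho(e)}(z,y)+c_e(y).$$
*The second identity holds for every type $e$ of $\hat p$ that occurs in a realised column with at least two parents.*

*If $\hat p$ is also regular and satisfies (c3), then the hypothesis $\hat m\le m$ can be dropped and $\rho$ is a permutation.*

*Proof sketch.* The full proof is in Appendices A.1–A.4 and has three steps.

(i) A mixture argument reduces the problem to an identity $g(\sum_if_{a_i})=\hat g(\sum_i\hat f_{\hat a_i})$.

(ii) Suppose $m>d$ and the two sums have locally different level sets. Then $g$, a function of $m$ variables, solves a differential equation built from functions of only $d$ variables. Counting Taylor coefficients excludes this for almost every $g$, against all competitors at once.

(iii) One sum is therefore locally a function of the other. Since $nd>m$, we can move inside a level set, which forces this function to be affine. Analytic continuation and a second count carry the result to all other columns.

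For fixed labels, we replace (a1) by a weaker condition.

**(c4) No redundant states.** For each $i$, the rows $(w_{ijk})_j$, $k\in[K]$, are distinct, and each state has positive probability at some time $t<T$.

**Corollary 4.4.** *In Theorem 4.3, suppose that both models have fixed labels satisfying (c4). If $\hat r\le r$, or if $\hat p$ is regular and satisfies (c3), then (1) holds.*

Condition (c4) cannot be weakened: equal rows can be merged, and the row of an unvisited state has no effect on the data. Compared with Section 2.2, these results offer the following gains.

- **States may share children.** A variable can switch the types of its edges without changing the graph.
- **No positivity is needed.** States may be deterministic functions of the past. As few as $K$ of the $K^N$ configurations need ever occur.
- **Only the true model must be regular.** The fitted decoder can be any analytic sum decoder that is no wider.
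- **Graphs may vary across samples.** Theorem 4.3 uses only the pooled law. For $K=1$ it identifies the joint law of $(x_{1:T},\mathcal W)$. For these decoders, this answers the identifiability question raised by Löwe et al. (2022).

The joint law of labels at different times is not identifiable in general, because redrawing each $E_t$ from $p(E_t\mid x_{1:t})$ preserves the observed law. The structure of the states in SDCI removes this ambiguity.

**(c5) Autonomy.** Given $(x_{1:t},E_{1:t-1})$, the rows of $E_t$ are independent. The law of row $i$ depends only on $t$, on $x_{1:t}^{(i)}$ and on the earlier values of row $i$.

**(c6) Non-parallel mechanisms.** We have $D_zG_a\not\equiv D_zG_{a'}$ for distinct realised $a,a'$.

The generative model of SDCI satisfies (c5) for all lags (Appendix A.5). Condition (c6) holds under (c2), and under (c1) if $g$ is affine in $h$.

**Theorem 4.5.** *In Theorem 4.3, suppose that $\rho$ is a permutation, both models satisfy (c5), and $p$ satisfies (c6). Then $(x_{1:T},E_{1:T-1})$ and $(x_{1:T},\rho(\hat E_{1:T-1}))$ have the same law.*

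For fixed labels satisfying (c4), rows determine states. The joint law of observations and states is then identified up to the permutations $\sigma^{(i)}$.

We now return to the general aggregators of (m5), with no bound on the width. Call a decoder *faithful* if $a\mapsto G_a$ is injective on $\{0,\dots,r\}^{N-1}$, and $G_a$ depends on $z_i$ exactly when $a_i\ne0$. Decoders satisfying (c2) are faithful at every width.

Let $\mathcal M$ be the family of models with a faithful decoder and fixed labels satisfying (a1), in which each configuration in $[K]^N$ has positive probability at some time $t<T$. Let $\mathcal N_j$ consist of the vectors $(w_{i,j,s_i})_{i\ne j}$, $s\in[K]^N$, and all their reorderings.

**Theorem 4.6.** *Let $p\in\mathcal M$ have labels $\mathcal W$. Some $\hat p\in\mathcal M$ with labels $\widehat{\mathcal W}$ has the same observed law if and only if $\hat K=K$ and*
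$$\hat w_{i,j,\sigma^{(i)}(k)}=\pi_j(w_{ijk})$$
*for permutations $\sigma^{(i)}$ and maps $\pi_j$ with the following properties. Each $\pi_j$ is an injection, defined on $0$ and the types received by $j$, that fixes $0$. For all $j,l$,*
$$\pi_j(a)=\pi_l(b)\iff a=b\qquad(a\in\mathcal N_j,\ b\in\mathcal N_l).\tag{2}$$

Thus each receiver has its own relabelling, and two relabellings are tied together when the receivers can see the same multiset of types. Switching creates such ties.

**Corollary 4.7.** *Fix $K\ge2$ and $r\ge1$, and draw the labels independently from a fixed law of full support. With probability at least $1-Ce^{-cN}$, they satisfy (a1) and are identifiable in $\mathcal M$ in the sense of (1). Here $C,c>0$ do not depend on $N$. For $K=1$ and $r\ge2$, identifiability fails whenever some type is received by two variables of different in-degree.*

## 5. Related Work

Identifiability of analytic Gaussian switching models is due to Balsells-Rodas et al. (2024). It has been extended to several lags (Balsells-Rodas et al., 2026a) and to exponential-family noise with instantaneous effects (Hulsman et al., 2026). Balsells-Rodas et al. (2026b) allow feedback, and our Lemma A.1 is their mixture argument. These works identify each regime as a whole and do not decompose it into edge types.

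The last of these papers also identifies a first-order switching matrix, assuming analyticity, stickiness and a likelihood margin. We borrow its idea of building an invertible system from several histories. Theorem 4.5 assumes autonomy instead, and allows measurable kernels with any memory. The first step of Theorem 4.6, matching states through their children, comes from Balsells-Rodas et al. (2025).

For $m=1$, a sum decoder is an additive model with an unknown link (Horowitz, 2001), whose uniqueness is closely tied to Pexider's equation (Aczél, 1966). Case (c1) is a vector form of that classical argument. Cranmer et al. (2019) argue informally that learned messages are linear images of physical forces when the dimensions agree. Lang et al. (2026) recover static interaction types when kernels enter the dynamics additively. Zaheer et al. (2017) and Wagstaff et al. (2019) study the width at which sums can represent all symmetric functions, and our wide counterexamples use encodings in that spirit. We know of no earlier uniqueness result for arbitrary analytic competitors in the range $d<m<nd$.

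Comparing numbers of Taylor coefficients is an idea associated with Hilbert's thirteenth problem (Hilbert, 1902). We combine it with jet transversality (Golubitsky and Guillemin, 1973) and with the finite-dimensional notion of "almost every" of Hunt et al. (1992).

## 6. Counterexamples

### 6.1 Conditions (a1–a2) Do Not Suffice

Take $N=4$, $d=1$ and $K=2$, with independent uniform states. Use the sum decoder
$$f_1(z)=(z,z^2,0),\quad f_2(z)=(1,2z+1,0),\quad f_3(z)=(0,0,z),\quad g(h)=h_1+h_2+h_3.$$
Three edges are always present: $1\to4$ and $2\to1$ of type 1, and $2\to4$ of type 2. Each edge of the cycle $1\to2\to3\to4\to1$ has type 3 and is present only when its sender is in state 2.

The map
$$S(u,v,w)=f_1(u)+f_2(v)+f_3(w)=(u+1,\ u^2+2v+1,\ w)$$
has a polynomial inverse. Define a polynomial involution by $\Psi(S(u,v,w))=S(v,u,w)$. The second model keeps the messages, uses $\hat g=g\circ\Psi$, and exchanges the types of $1\to4$ and $2\to4$.

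At variable 4, $\Psi$ undoes the exchange. Since $f_1(0)=f_3(0)=0$, every message sum at another variable has the form $f_1(z)+f_3(w)=S(z-1,z-1,w)$, which $\Psi$ fixes. The two observed laws are therefore equal.

Both models satisfy (a1). They satisfy (a2) because the gradients of $g$ and $\hat g$ never vanish and $f_0',\dots,f_3'$ differ everywhere. Yet $1\to4$ and $2\to1$ share a type in only one model, so (1) fails. The published proof treats the derivative of $g$ as common to all receivers, although they evaluate it at different points. In this example $m=nd$.

### 6.2 The Width Threshold Is Sharp

Take any sum decoder with $r=n\ge2$, and let $N=n+1$ and $K=1$.

*Messages.* Give each edge $i\to j$ the type $(j-i)\bmod N$, so that each variable receives every type once. Let $\hat f_e(z,y)$ place $z$ in block $e$ of $\mathbb R^{nd}$, and put $\hat g(h,y)=g(\sum_ef_e(h_e,y),y)$. This model has width $nd$ and the same law. For almost every parameter of a flexible family, $f_e$ is not affine in $z$. Hence, for every $m\ge nd$, the conclusion of Theorem 4.3 fails for almost every parameter.

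*Labels.* Instead, let the only edges be $e\to N$ of type $e$, for $e\in[n]$, and $2\to1$ of type 1. Append a coordinate equal to 1 to each $\hat f_e$, $e\ge1$, so that the sum also counts the parents. With $\ell_0,\ell_1,\ell_n$ the Lagrange polynomials of $\{0,1,n\}$, put
$$\hat g((h,u),y)=\ell_n(u)\,g\Big(\sum_ef_e(h_e,y),y\Big)+\ell_1(u)\,g(f_1(h_2,y),y)+\ell_0(u)\,g(0,y).$$
This reproduces the law with $2\to1$ relabelled as type 2. So for $m>nd$, these labels are unidentifiable for every decoder. Both constructions work for all $m$, so some bound on $\hat m$ is also needed.

### 6.3 Regularity and Analyticity Are Needed

Use the last graph and relabelling, with $n=2$ and $m=d=1$. If $g(h)=h^2$ and $f_1(z)=-f_2(z)=z$, the relabelling does not change the law. So (c3) alone is not enough.

Next take $f_1=5+\tanh$, $f_2=10-\tanh$ and any $g$. Choose a $C^\infty$ readout $\hat g$ equal to $g$ outside $(8,12)$ and to $g(15-h)$ on $[9,11]$. The relabelled model again has the same law, so smoothness cannot replace analyticity.

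## 7. Conclusions

For generic sum decoders, a single variable whose parents have more coordinates than the message is enough to identify every edge type. For general aggregators, the remaining ambiguity is exactly the one described by (2). These results concern population laws, analytic decoders and Gaussian noise. The network sizes that guarantee flexibility are large, and we do not prove consistency of variational training.

## Impact Statement

This work is theoretical. It indicates when learned edge types can be given a causal reading and when they may be artefacts of the decoder.

## A. Identifiability Proofs

### A.1 Preliminaries

We use two standard facts. First, a nonzero analytic function on a Euclidean space vanishes only on a closed null set. In particular, an analytic matrix attains its maximal rank on a dense open set. Second, finitely many distinct Gaussian densities are linearly independent (Yakowitz and Spragins, 1968).

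**Lemma A.1.** *If two models have the same law of $x_{1:T}$, then $\sigma=\hat\sigma$. For every map $F$ and every $t<T$,*
$$P(F_{E_t}=F\mid x_{1:t})=\hat P(\hat F_{\hat E_t}=F\mid x_{1:t})\quad\text{a.s.}$$
*In particular, the realised matrices of the two models give the same set of mean maps.*

*Proof.* Outside a null set, the distinct maps among all $F_E$ and $\hat F_{\hat E}$ take distinct values. Since $x_t$ has a density, it avoids this set almost surely. In each model, the law of $x_{t+1}$ given $x_{1:t}$ is a Gaussian mixture with means $F(x_t)$ and the displayed weights. Linear independence matches the variances and the weights. Taking expectations gives the last claim. ∎

**Lemma A.2.** *Let $\Theta,\Xi$ be Euclidean spaces and let $\Omega\subseteq\Theta\times\Xi$ be open. If $\Lambda:\Omega\to\mathbb R^C$ is a smooth submersion and $C>\dim\Xi$, then the projection of $\Lambda^{-1}(0)$ to $\Theta$ is null.*

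*Proof.* The zero set is empty or a manifold of dimension less than $\dim\Theta$. Its image under a smooth map to $\Theta$ is null. ∎

### A.2 Sufficiency Conditions for Identifiability

Fixing $y$ in a sum decoder gives a *slice*, and we drop $y$ from its notation. For $a\in[r]^\nu$, write $H_a(z)=\sum_{i\le\nu}f_{a_i}(z_i)$. A map $\mathbb R^{\nu d}\to\mathbb R^m$ is *additive* if it is a sum of analytic functions of the separate blocks $z_i\in\mathbb R^d$.

**Definition A.3.** A slice is *rigid* if the following hold for all $2\le\nu<N$ and $a\in[r]^\nu$.

- **(r1)** Suppose $\nu d>m$. Then $DH_a$ has rank $m$ somewhere. Moreover, if $g\circ H_a=\hat g\circ\hat H$ with $\hat H$ additive and $\hat g$ analytic, then $\hat H=A\circ H_a$ and $\hat g\circ A=g$ for an invertible affine map $A$.
- **(r2)** If $g\circ H_a=g\circ\tilde H$ with $\tilde H$ additive, then $\tilde H=H_a$.
- **(r3)** If $g\circ f_{e'}=g\circ(f_e+c)$ with $e,e'\in[r]$ and $c\in\mathbb R^m$, then $e=e'$.

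For a vector field $V$, we write $V\phi=D\phi\,V$, and $V^l\phi$ for the iterates.

**Lemma A.4.** *Let $H=H_a$, and suppose that $DH$ has rank $m$ somewhere. Then (r1) holds for $a$ if (k) holds together with (p1) or (p2):*

- **(k)** *For all $\hat g,\hat H$ as in (r1), $\ker D\hat H\subseteq\ker DH$ on a dense open set.*
- **(p1)** *Both $Df_{a_1}$ and $Df_{a_2}$ have rank $m$ somewhere.*
- **(p2)** *Some analytic vector field $V$ satisfies $VH=0$ and $\det(V\phi,\dots,V^m\phi)\not\equiv0$, where $\phi(z)=f_{a_1}(z_1)$.*

*Moreover, (k) holds if $D(g\circ H)$ has rank $m$ somewhere.*

*Proof.* Wherever $D(g\circ H)$ has rank $m$, we have $\ker D\hat H\subseteq\ker D(g\circ H)=\ker DH$. This proves the last statement.

Now choose an open set $U$ on which $DH$ has rank $m$, the inclusion (k) holds, and the nondegeneracy in (p1) or (p2) holds at every point. Since $\hat H$ takes values in $\mathbb R^m$, the two kernels are equal on $U$. Shrink $U$ to a box in a submersion chart of $H$. Then $\hat H=\Phi\circ H$ on $U$, where $\Phi$ is analytic with invertible derivative on the connected open set $H(U)$.

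Put $B=D^2\Phi(H(z))$. Mixed derivatives of additive maps vanish, so
$$B\big[Df_{a_i}(z_i)u,\ Df_{a_l}(z_l)v\big]=0\qquad(i\ne l,\ u,v\in\mathbb R^d).\tag{3}$$
Under (p1), this gives $B=0$ at once.

Under (p2), let $b_i=Df_{a_i}(z_i)V_i(z)$, where $V_i$ is block $i$ of $V$. Then $b_1=V\phi$ and $\sum_ib_i=0$. By (3), $B[b_1,\cdot]$ vanishes on the range of $Df_{a_l}(z_l)$ for $l\ne1$. Writing $b_1=-\sum_{i\ne1}b_i$ shows that it also vanishes for $l=1$. These ranges span $\mathbb R^m$, so $B[V\phi,\cdot]=0$ on $U$. Since $B$ is a function of $H$, we have $VB=0$. Applying $V$ repeatedly gives $B[V^l\phi,\cdot]=0$ for all $l\ge1$. Hence $B=0$.

In both cases $\Phi$ is the restriction of an invertible affine map $A$. The identities $\hat H=A\circ H$ and $\hat g\circ A=g$ hold on open sets, and hence everywhere. ∎

**Proposition A.5.** *Under (c1), almost every slice is rigid.*

*Proof.* By the constant rank theorem, the injective map $g$ has maximal rank $m$. It attains this rank on a dense open set. The map $H_a$ is open near a point where $DH_a$ has rank $m$, so $D(g\circ H_a)$ has rank $m$ somewhere. Lemma A.4 with (p1) gives (r1). Injectivity gives (r2). It also gives (r3), because distinct messages do not differ by a constant. ∎

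### A.3 Rigidity of Generic Decoders

**Proposition A.6.** *Let $g,f_1,\dots,f_r$ range over flexible families with joint parameter $\theta$. For almost every $\theta$, the slices at all $y\in\mathbb Q^d$ are rigid, and $D_{z_i}G_a\not\equiv D_{z_i}G_{a'}$ whenever $a_i\ne a_i'$. In particular, the decoder is faithful and satisfies (c6).*

*Proof.* Slices of a flexible family are flexible. Countable unions of null sets are null, so we may fix $y$ and the labels under consideration. The $\kappa$-jet of an additive map at a point is described by
$$J=m\nu\binom{\kappa+d}{d}$$
Taylor coefficients of its summands. Since $\nu<N$ and $\kappa=mN(d+1)$,
$$J<\frac{\kappa}{d+1}\binom{\kappa+d}{d}=\binom{\kappa+d}{d+1}.\tag{4}$$

**Step 1: nonvanishing conditions.** Fix a point $z^0$ with distinct blocks. The jets of the summands of $H_a$ at $z^0$ can be prescribed independently, even if types repeat. We can then prescribe the jets of $g$ at the resulting sums. An analytic expression in these jets that is nonzero for one $\theta$ is nonzero for almost every $\theta$. Hence, for almost every $\theta$:

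- $DH_a$ has rank $\min(\nu d,m)$ somewhere;
- $Df_e\not\equiv Df_{e'}$ for distinct $e,e'\in\{0,\dots,r\}$;
- if $m\le d$, then $D(g\circ H_a)$ has rank $m$ somewhere;
- $D_{z_i}G_a\not\equiv D_{z_i}G_{a'}$ if $a_i\ne a_i'$.

For the last item, make $Df_{a_i}-Df_{a_i'}$ nonzero at $z_i^0$. Then give $Dg$ the same value at both sums, chosen so that it does not annihilate this difference.

The same principle gives (p2) when $\nu\ge2$ and $\nu d>m$. Select $m+1$ scalar coordinates $u_0,\dots,u_m$, centred at $z^0$, with $u_0$ in block 1 and $u_1$ in block 2. Let the components of $V$ in these coordinates be the signed maximal minors of the $m\times(m+1)$ matrix $\partial H_a/\partial u$. Let its other components be zero. Then $VH_a=0$ by Cramer's rule.

The determinant in (p2) at $z^0$ depends only on the $m$-jets of the summands. Prescribe these to be the jets of
$$\gamma(u_0)-\gamma(u_1)+(0,u_2,\dots,u_m),\qquad\gamma(t)=(t,t^2,\dots,t^m),$$
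assigning each term to the block of its variable. For this map, the line $u_0=u_1=t$, with the other coordinates zero, is an integral curve of $\pm V$. Along it $\phi=\gamma(t)$, so the determinant is $\pm\prod_{l\le m}l!\ne0$.

**Step 2: property (k) when $d<m<\nu d$.** Write $H=H_a$, and suppose $g\circ H=\hat g\circ\hat H$. Let $\mu$ be the maximal rank of $D\hat H$. Choose a $\mu\times\mu$ minor $\delta\not\equiv0$, taking $\delta=1$ if $\mu=0$. Adjoin one further column to this minor and take signed maximal minors, as in Step 1. This gives one vector field for each further column. These fields annihilate $\hat H$ and form a basis of $\ker D\hat H$ on $\{\delta\ne0\}$.

If (k) fails, one of these fields satisfies $VH\not\equiv0$. Applying $V$ to $g\circ H=\hat g\circ\hat H$ gives
$$Dg_1(H)\,VH\equiv0,\tag{5}$$
where $g_1$ is the first component of $g$. By density, there are a rational point $z$ and an $m$-dimensional coordinate plane $\Pi$ through $z$ such that
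$$VH(z)\ne0\quad\text{and}\quad D(H|_\Pi)(z)\text{ is invertible}.\tag{6}$$

There are countably many choices of $z$, $\Pi$, the position of the minor and the further column. Fix one. For $\xi\in\mathbb R^J$, let $V_\xi$ be the field built in the same way from the additive polynomial with Taylor coefficients $\xi$ at $z$. Let $\Omega$ be the open set of $(\theta,\xi)$ for which (6) holds with $V=V_\xi$. Define $\Lambda(\theta,\xi)$ as the $(\kappa-1)$-jet at $z$ of
$$\big(Dg_1(H)\,V_\xi H\big)\big|_\Pi .$$
If $\xi$ is the $\kappa$-jet of $\hat H$, then $V_\xi$ and $V$ have the same $(\kappa-1)$-jet. So (5) gives $\Lambda(\theta,\xi)=0$.

We claim that $\Lambda$ is a submersion. Fix $\xi$ and the message parameters, and use $H|_\Pi$ as local coordinates. Then $\Lambda$ is the $(\kappa-1)$-jet of $Xg_1$, for a fixed vector field $X$ that is nonzero at $H(z)$. In suitable local coordinates $X=\partial_1$, so every $(\kappa-1)$-jet arises from some $\kappa$-jet of $g_1$. By flexibility, $\Lambda$ is a surjective affine function of the readout parameters. This proves the claim.

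The target of $\Lambda$ has dimension $\binom{\kappa-1+m}{m}\ge\binom{\kappa+d}{d+1}>J$, by (4). Lemma A.2 shows that (k) holds for almost every $\theta$. For $m\le d$, property (k) follows from Step 1. Lemma A.4 now gives (r1) in both cases.

**Step 3: comparing $g$ at two points.** We claim that, for almost every $\theta$, the identity $g\circ H=g\circ\tilde H$ implies $H=\tilde H$ in each of the following cases.

| Case | $H$ | $\tilde H$ | $\eta$ | $\dim\Xi$ |
|---|---|---|---|---|
| A ($m>d$) | $H_a$, with $\nu\ge2$ | any additive map | $d+1$ | $J$ |
| B ($m\le d$) | identity of $\mathbb R^m$ | any affine map | $1$ | $m^2+m$ |
| C | $f_{e'}$ | $f_e+c$, for any $c$ | $1$ | $m$ |

In each case $DH$ has rank at least $\eta$ on a dense open set, by Step 1. The $\kappa$-jet of $\tilde H$ at a point is a smooth function of the message parameters and a vector $\xi\in\Xi$. Also $\binom{\kappa+\eta}{\eta}>\dim\Xi$, by (4) in case A and by $\kappa\ge m(d+1)$ in the other cases.

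Suppose $H\ne\tilde H$. Then there are a rational point $z$ with $H(z)\ne\tilde H(z)$ and an $\eta$-dimensional coordinate plane $\Pi$ through $z$ such that $H|_\Pi$ is an immersion at $z$. For fixed $(z,\Pi)$, these conditions define an open set of $(\theta,\xi)$. On this set, let $\Lambda$ be the $\kappa$-jet at $z$ of $(g_1\circ H-g_1\circ\tilde H)|_\Pi$.

An immersion has a local left inverse, so every jet on $\Pi$ is the pullback of a jet at $H(z)$. Flexibility lets us prescribe that jet of $g_1$ while making its jet at $\tilde H(z)$ zero. Thus $\Lambda$ is affine and surjective in the readout parameters, with a target of dimension $\binom{\kappa+\eta}{\eta}$. Lemma A.2 proves the claim.

Case A is (r2) for $m>d$. For $m\le d$ we have $\nu d>m$, so (r1) with $\hat g=g$ gives $\tilde H=A\circ H_a$ and $g\circ A=g$. Case B then shows that $A$ is the identity, which proves (r2). Finally, case C and $Df_e\not\equiv Df_{e'}$ give (r3). ∎

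### A.4 Identifiability of Conditional Effects

*Proof of Theorem 4.3.* Pad the messages of $\hat p$ with zeros so that they lie in $\mathbb R^m$. Call realised columns $a,\hat a$ *matched* if $G_a=\hat G_{\hat a}$. By Lemma A.1, $\sigma=\hat\sigma$ and every realised column of either model has a match. Matched columns have the same zero entries, since listed parents are real.

By Propositions A.5 and A.6, the slices of $p$ are rigid for all $y$ in a dense set $Y_0$. Fix $y\in Y_0$, and omit zero entries when writing $H_a$. Apply (r1) to a matched pair $a^*,\hat a^*$ with $n$ parents. This gives an invertible $L$ and a vector $c$ with
$$\hat H_{\hat a^*}=LH_{a^*}+c,\qquad \hat g(Lh+c)=g(h).\tag{7}$$
In particular, $D\hat H_{\hat a^*}$ has rank $m$ somewhere. So there was no padding, and $\hat m=m$.

Say that $e$ and $\hat e$ are *paired* if they occupy the same nonzero position in matched columns $a,\hat a$. By (7), such columns satisfy $g\circ H_a=g\big(L^{-1}(\hat H_{\hat a}-c)\big)$. If they have at least two parents, (r2) gives $\hat H_{\hat a}=LH_a+c$. Differentiating in the relevant block yields
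$$D\hat f_{\hat e}=L\,Df_e.\tag{8}$$
If they have one parent, we have instead
$$\hat g\circ\hat f_{\hat e}=g\circ f_e.\tag{9}$$

Suppose that $\hat e$ is paired with both $e$ and $e'$. Up to symmetry there are three cases.

- If both pairs satisfy (8), then $f_{e'}=f_e+c'$ for a constant $c'$.
- If both satisfy (9), then $g\circ f_{e'}=g\circ f_e$.
- If $e$ satisfies (8) and $e'$ satisfies (9), write $\hat f_{\hat e}=L(f_e+c')+c$. Then $g\circ f_{e'}=g\circ(f_e+c')$ by (7).

In each case (r3) gives $e=e'$. Every type of either model is paired with some type of the other. Pairing therefore defines a surjection $\rho:[\hat r]\to[r]$, and we set $\rho(0)=0$.

For realised matrices, $F_E=\hat F_{\hat E}$ now implies $E=\rho(\hat E)$. By Lemma A.1, it follows that $E\mapsto F_E$ is injective on realised matrices. It also follows that, for realised $\hat E$, the matrix $\rho(\hat E)$ is realised and $\hat F_{\hat E}=F_{\rho(\hat E)}$. The same lemma then gives
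$$P(E_t=E\mid x_{1:t})=\hat P(\rho(\hat E_t)=E\mid x_{1:t}).$$
Given $x_{1:t}$ and this event, $x_{t+1}$ has law $\mathcal N(F_E(x_t),\sigma^2I)$ in both models. This proves part 1.

Equations (7) and (8) give part 2 for $y\in Y_0$. To extend it, choose $z^0$ and an $m\times m$ submatrix $M(y)$ of $D_zH_{a^*}(z^0,y)$ that is invertible at some point of $Y_0$. The corresponding submatrix $\hat M(y)$ is also invertible there. So $Y=\{\det M\det\hat M\ne0\}$ is open and has full measure. On $Y$, the functions
$$L(y)=\hat M(y)M(y)^{-1},\qquad c(y)=\hat H_{\hat a^*}(z^0,y)-L(y)H_{a^*}(z^0,y)$$
are continuous, and on $Y\cap Y_0$ they agree with those in (7). Hence (7) and (8) extend to $Y$ by continuity.

If both models are regular and satisfy (c3), let the narrower one play the role of $\hat p$. This gives $m=\hat m$. Applying part 1 in both directions gives $r=\hat r$. ∎

*Proof of Corollary 4.4.* The permutation $\rho$ maps the realised matrices of $\hat p$ bijectively onto those of $p$. By (c4), row $i$ of the realised matrices takes exactly the $K$ distinct values $(w_{ijk})_j$, and likewise for $\hat p$. So $K=\hat K$, and $\rho$ induces a bijection $\sigma^{(i)}$ between the states. This is (1) with $\pi=\rho$. ∎

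### A.5 Identifiability of the State Distribution

We first check (c5) for SDCI. There the states are drawn independently, each given its own past and the observations of its own variable. The labels are fixed, or drawn from a factorised prior independently of $x_1$. After summing out states and labels, the density of $(x_{1:t},E_{1:t})$ is
$$p(x_1)\prod_{\tau<t}\varphi\big(x_{\tau+1}-F_{E_\tau}(x_\tau)\big)\prod_iA_i\big(E_{1:t}(i,\cdot),x^{(i)}_{1:t}\big)$$
for some functions $A_i$. Here $\varphi$ denotes the noise density in the appropriate dimension. This form implies (c5).

Fix a variable $i$. Let $R_t$ be row $i$ of $E_t$, and let $Q_t$ be its kernel in (c5). Let $p_t(k;x^{(i)}_{1:t+1},x^{(-i)}_{1:t+1})$ be the joint density of $x_{1:t+1}$ and the event $R_{1:t}=k$.

**Lemma A.7.** *Assume (c5) and (c6), and let $0\le t<T$. For almost every $x^{(i)}_{1:t+1}$, the nonzero functions among $p_t(k;x^{(i)}_{1:t+1},\cdot)$ are linearly independent.*

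*Proof.* Functions are identified when they agree almost everywhere. We use the fact that $q_1,\dots,q_M$ are independent exactly when $\det[q_k(\xi^l)]_{k,l}\ne0$ on a set of tuples $(\xi^1,\dots,\xi^M)$ of positive measure. This follows by induction and cofactor expansion. It also shows that the exceptional set in the lemma is measurable.

For $t=0$ there is only one function. For $t\ge1$, fix $v=x^{(i)}_{1:t}$ such that the claim holds at $t-1$ and the last entry $y$ of $v$ has two properties:

- **(α)** $G_a(\cdot,y)-G_{a'}(\cdot,y)$ is nonconstant for distinct realised $a,a'$;
- **(β)** if realised $E,E'$ differ in row $i$, then $F_E^{(-i)}\not\equiv F_{E'}^{(-i)}$ on $\{x^{(i)}=y\}$.

Almost every $v$ qualifies, by (c6). For (β), note that the two matrices differ in a column $j\ne i$.

Write $\xi=x^{(-i)}_{1:t}$, $u=x_{t+1}^{(i)}$ and $u'=x_{t+1}^{(-i)}$. The density of $x_{1:t}$ on the event $R_{1:t}=k$ is
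$$q_k(\xi)=Q_t(k_t\mid k_{1:t-1},v)\,p_{t-1}(k_{1:t-1};v,\xi).$$
The first factor does not depend on $\xi$. So, for each fixed $k_t$, the nonzero $q_k$ are independent. Splitting $q_k=\sum_Eq_{k,E}$ according to the value of $E_t$ gives
$$p_t(k;v,u,\xi,u')=\sum_Eq_{k,E}(\xi)\,\varphi\big(u-F_E^{(i)}(x_t)\big)\,\varphi\big(u'-F_E^{(-i)}(x_t)\big).$$
This function is nonzero exactly when $q_k$ is.

Consider a linear relation among these functions at a fixed $u$. By (β), for almost every $\xi$, terms with different $k_t$ have different means in $u'$. The relation therefore splits according to $k_t$. After integrating out $u'$, it suffices to prove, for fixed $k_t$, the independence of the $M$ nonzero functions
$$I_k(u,\xi)=\sum_aq_{k,a}(\xi)\,\varphi\big(u-G_a(\xi)\big).$$
Here $q_{k,a}$ collects the matrices whose column $i$ is $a$, and $G_a(\xi)$ means $G_a(x_t^{(-i)},y)$.

By multilinearity,
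$$\det[I_k(u,\xi^l)]=\sum_{a^1,\dots,a^M}\det[q_{k,a^l}(\xi^l)]\prod_l\varphi\big(u-G_{a^l}(\xi^l)\big).$$
Each product is a positive multiple of a Gaussian density in $u$ with mean $M^{-1}\sum_lG_{a^l}(\xi^l)$. By (α), these means are distinct for almost every $(\xi^1,\dots,\xi^M)$. The determinants on the right sum to $\det[q_k(\xi^l)]$, so they are not all zero on a set of tuples of positive measure. For almost every tuple in this set, the left side is a nonzero analytic function of $u$.

By Fubini's theorem, for almost every $u$ the left side is nonzero on a set of tuples of positive measure. The functions $I_k(u,\cdot)$ are therefore independent. ∎

*Proof of Theorem 4.5.* Rename the types so that $\rho$ is the identity. We show by induction that the laws of $(x_{1:t+1},E_{1:t})$ agree. The case $t=0$ is given.

Suppose they agree for some $t\le T-2$. By Theorem 4.3, the laws of $(x_{1:t+1},R_{t+1})$ also agree. So, for each row value $b$, almost everywhere,
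$$\sum_k(Q_{t+1}-\hat Q_{t+1})\big(b\mid k,x^{(i)}_{1:t+1}\big)\;p_t\big(k;x^{(i)}_{1:t+1},x^{(-i)}_{1:t+1}\big)=0.$$
The coefficients do not depend on $x^{(-i)}_{1:t+1}$. Lemma A.7 gives $Q_{t+1}=\hat Q_{t+1}$ almost surely. This holds for every $i$, and the rows are conditionally independent. Hence the laws of $(x_{1:t+1},E_{1:t+1})$ agree. The common Gaussian transition completes the induction. ∎

### A.6 Identifiability under General Aggregators

*Proof of Theorem 4.6.* **Necessity.** Lemma A.1 matches the mean maps of the two models. If configurations $s,\hat s$ have the same mean map, faithfulness gives $\mathcal C^{(i)}_{s_i}=\hat{\mathcal C}^{(i)}_{\hat s_i}$ for every $i$. By (a1), $K=\hat K$ and $\hat s_i=\sigma^{(i)}(s_i)$ for permutations $\sigma^{(i)}$. Rename the states so that these are identities.

Reordering $a$ reorders the arguments of $G_a$. So each $a\in\bigcup_j\mathcal N_j$ has a label vector $\beta(a)$ with $G_a=\hat G_{\beta(a)}$. By faithfulness, $\beta$ is well defined, is injective and commutes with reorderings. It maps column $j$ at a configuration $s$ to column $j$ of the second model at $s$.

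Compare two labels $w_{ijk}$ and $w_{i'jk'}$ with the same receiver.

- If $i\ne i'$, take $s$ with $s_i=k$ and $s_{i'}=k'$. The labels are equal exactly when exchanging positions $i,i'$ fixes column $j$.
- If $i=i'$, take configurations that agree away from $i$ and have $i$th states $k,k'$. The labels are equal exactly when the two $j$th columns are equal.

Each criterion holds before applying $\beta$ exactly when it holds afterwards. Also $\beta$ preserves the positions of zeros. So $\hat w_{ijk}=\pi_j(w_{ijk})$ for an injection $\pi_j$ that fixes $0$. On $\mathcal N_j$ we have $\beta=\pi_j$, which gives (2).

**Sufficiency.** By (2), the $\pi_j$ combine into an injection $\beta$ on $\bigcup_j\mathcal N_j$ that commutes with reorderings. Put $\hat G_{\beta(a)}=G_a$. For all other $b\in\{0,\dots,\hat r\}^{N-1}$, put $\hat G_b=\lambda\sum_ib_iz_i$. This family respects reorderings and is faithful for all but finitely many $\lambda$.

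To realise the family, let $\ell_0,\dots,\ell_{\hat r}$ be the Lagrange polynomials of $\{0,\dots,\hat r\}$. Set $\hat f_e(z,y)=(e,ez)$ and
$$\hat g\big(y,\{(u_i,v_i)\}_i\big)=\sum_b\Big(\prod_i\ell_{b_i}(u_i)\Big)\,\hat G_b\Big(\big(v_i/\max(b_i,1)\big)_i,\ y\Big).$$
This aggregator is analytic and symmetric, and its mechanisms are the $\hat G_b$. With the state process of $p$, renamed by the $\sigma^{(i)}$, it gives the same observed law. ∎

*Proof of Corollary 4.7.* If one vector containing every type in $[r]$ lies in every $\mathcal N_j$, then (2) forces all $\pi_j$ to agree. We show that such a vector exists with the stated probability.

Let $\gamma_e$ be the probability of label $e$. Put $N'=N-1$ and $\delta=\min_e\gamma_0\gamma_e/4$. By Hoeffding's inequality and a union bound, the following hold for all $j$ and all $e\ge1$, except with exponentially small probability:

- the number of senders with $w_{ij1}=e$ is within $\delta N'$ of $\gamma_eN'$;
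- $(w_{ij1},w_{ij2})$ takes each of the values $(e,0)$ and $(0,e)$ for more than $2\delta N'$ senders.

We may assume $\delta N'\ge1$ by enlarging $C$. Fix $j$ and start with all senders in state 1. Moving at most $\delta N'+1$ of the senders just described to state 2 makes the count of type $e$ equal to $\lceil\gamma_eN'\rceil$. It changes the count of no other nonzero type. Doing this for every $e$ yields the same multiset at every receiver, as required. Condition (a1) fails with probability at most $NK^2\big(\gamma_0^2+(1-\gamma_0)^2\big)^{N-1}$.

For $K=1$, suppose type $e$ is received at in-degree $\nu$ and at some other in-degree. Let $\pi_j$ exchange $e$ with another nonzero type when $j$ has in-degree $\nu$, and let it be the identity otherwise. Then (2) holds. Two edges of type $e$ now have different labels, so (1) fails. ∎

## B. Flexible Families

It suffices to treat scalar outputs.

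**Polynomials.** Given distinct points $x_1,\dots,x_N$, choose a linear form $\ell$ that separates them. For a polynomial $P$ of degree at most $\kappa$, consider
$$P(x)\prod_{l\ne i}\big(\ell(x)-\ell(x_l)\big)^{\kappa+1}.$$
Its $\kappa$-jet vanishes at each $x_l$ with $l\ne i$. The product is nonzero at $x_i$, so varying $P$ gives every $\kappa$-jet there. The degree is less than $N(\kappa+1)$.

**Networks.** We combine arguments of Leshno et al. (1993) and Amir et al. (2023). Let $\xi$ consist of $N$ distinct points and a nonzero linear functional $\lambda$ on the $\kappa$-jets at these points. Such $\xi$ form an open subset of a Euclidean space $\Xi$. For $\omega=(w,b)$, put $\chi(\xi,\omega)=\lambda(\tanh(w\cdot x+b))$.

Suppose $\chi(\xi,\cdot)\equiv0$. Differentiating in $w$ at $w=0$ gives $\tanh^{(|\alpha|)}(b)\,\lambda(x^\alpha)=0$ for all $\alpha$ and $b$. Then $\lambda$ annihilates all polynomials, which contradicts the previous paragraph. So $\chi(\xi,\cdot)$ is a nonzero analytic function. At each of its zeros, some $\partial_\omega^\alpha\chi$ vanishes and has a nonzero gradient in $\omega$.

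Hidden units $\omega_1,\dots,\omega_M$ fail to give a flexible family only if some $\xi$ satisfies $\chi(\xi,\omega_l)=0$ for all $l$. Every such $(\omega_1,\dots,\omega_M,\xi)$ is a zero of one of the countably many maps $(\partial_\omega^{\alpha_l}\chi(\xi,\omega_l))_{l\le M}$, at a point where that map is a submersion. If $M>\dim\Xi$, Lemma A.2 shows that the failing hidden layers form a null set. ∎
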